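# Minimax Regret for Safe Lifelong Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shares a latent basis across tasks should pay less for each task than one that starts afresh. The $O(\sqrt R)$ regret bound of Bou Ammar, Tutunov and Eaton (2015) for safe lifelong policy search does not show this benefit: it grows linearly with the number of tasks, and it concerns linearized losses. We determine the minimax regret for the original losses, up to universal constants, while keeping every played policy safe. For $T$ tasks, $d$ policy parameters, $k$ basis vectors and any $R\ge T$ rounds, it is

$$kd\log\Big(1+\sqrt{\tfrac{R}{kd^2}}\Big)+kT\log\Big(1+\sqrt{\tfrac{R}{k^2T}}\Big).$$

We also give two polynomial-time learners, with regret $O(\sqrt{kR}+T^2)$ and $O(k(d+T)\log R+kd^2T)$. Both leading terms are optimal, the first in high dimension and the second over long horizons.

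## 1. Introduction

Learning a control policy takes much experience, so an agent facing many related tasks should reuse what it has learned. A common approach writes each policy as a combination of a few shared basis vectors (Ruvolo & Eaton, 2013). Bou Ammar et al. (2015) added safety constraints and an adversarial task sequence to this model. They proved $O(\sqrt R)$ regret for linearized losses, with a constant that is linear in $T$ and polynomial in $d$.

However, a learner that shares nothing already has regret $O(\min\{\sqrt{TR},\,dT\log R\})$ (Zinkevich, 2003; Hazan et al., 2007). Later multi-task methods improve on this under further conditions. Cesa-Bianchi et al. (2022) need the policies to lie near a common mean, and they note that their analysis gives no multi-task gain in the fast rates available for exp-concave losses. Laforgue et al. (2022) state a trace-norm bound that gives $\tilde O(\sqrt{kR})$ when tasks are drawn uniformly at random. Alquier et al. (2017) aggregate dictionaries over consecutive tasks, at a cumulative overhead of $\tilde O(R\sqrt{kd/T})$.

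The closest fast rate we know is due to Lu et al. (2021). They obtain $\tilde O(k(d+T))$ square-loss regret by running exponential weights on a net of rank-$k$ matrices. This method has no safety constraints, and its bound is vacuous when $kd$ exceeds $R$. A net of resolution $1/R$ also has $R^{\Theta(k(d+T))}$ elements.

In this paper we go beyond these results in three ways.

- We prove matching upper and lower bounds for all $R\ge T$, $d$ and $k$, with no logarithmic gap. They also cover every bound on the Frobenius norm of the basis between $1$ and $\sqrt k$.
- We obtain $O(\sqrt{kR}+T^2)$ regret in polynomial time for adversarially ordered tasks. The leading term depends on neither $T$ nor $d$.
- We obtain the logarithmic rate in time $2^{O(kd)}\mathrm{poly}(R)$, where the polynomial has a universal degree.

For rank-$k$ comparators, the minimax regret has three regimes.

| Horizon | Order of the minimax regret |
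|---|---|
| $T\le R\le k^2T$ | $\sqrt{TR}$ |
| $k^2T\le R\le kd^2$ | $\sqrt{kR}+kT\log\frac{2R}{k^2T}$ |
| $R\ge\max\{k^2T,kd^2\}$ | $kd\log\frac{2R}{kd^2}+kT\log\frac{2R}{k^2T}$ |

In the worst case, therefore, a shared subspace starts to help only after about $k^2$ rounds per task.

## 2. Background

### 2.1 Policy Search

We keep the model of Bou Ammar et al. (2015). The policy for task $t$ draws an action $u\sim\mathcal N(\alpha^{\mathsf T}\Phi(x),\sigma_t^2)$ in state $x$. The loss in a round is the average negative log-likelihood of a batch of trajectories of length $M_t$. Up to an additive constant, this is $M_t/(2\sigma_t^2)$ times the batch mean of $(u-\alpha^{\mathsf T}\Phi(x))^2$. Their Assumption 1 requires $|u|\le u_{\max}$ and $\|\Phi\|\le\Phi_{\max}$.

A policy is safe if $A_t\alpha+c=b_t$ for some $c\ge0$ with $\|c\|\le c_{\max}$, where $A_t$ has a left inverse $A_t^+$. Safe policies therefore have norm at most $B=\max_t\|A_t^+\|(\|b_t\|+c_{\max})$.

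Put $Y=\max\{u_{\max},B\Phi_{\max}\}$. We measure parameters in units of $B$, actions in units of $Y$, and losses in units of $Y^2\max_tM_t/(2\sigma_t^2)$. Every loss then has the form

$$l(\alpha)=\sum_i\lambda_i(y_i-\phi_i^{\mathsf T}\alpha)^2,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i\le1,\quad|y_i|\le1,\quad\|\phi_i\|\le1.\tag{1}$$

Each safe set $C_t$ is a nonempty closed convex subset of the unit ball $\mathbb B$. Our upper bounds assume nothing else.

### 2.2 Tools for Regret Analysis

We use two published results.

**Van Trees inequality** (Gill & Levit, 1995). Let a scalar $x$ have a continuously differentiable density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let the data take finitely many values, with a smooth positive likelihood whose Fisher information is at most $I$. Then every estimator satisfies $\mathbb E(\hat x-x)^2\ge1/(I+I_0)$.

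**Log-concave sampling** (Lovász & Vempala, 2007). Let a convex body in $\mathbb R^N$ have a membership oracle and lie between known concentric balls of radii $r\le r'$. Let $F$ be a convex function from the body to $[0,M]$, with an evaluation oracle. Then the density proportional to $e^{-F}$ can be sampled within total variation distance $\delta$ in time polynomial in $N$, $r'/r$, $M$ and $1/\delta$.

## 3. Safe Lifelong Policy Search

Collect one policy per task in a matrix $W=[w_1,\dots,w_T]$. We compare the learner with

$$\mathcal K(k,\kappa)=\big\{W=LS:\ L\in\mathbb R^{d\times k},\ \|L\|_{\mathsf F}^2\le\kappa,\ \|s_t\|\le1\text{ and }w_t\in C_t\text{ for all }t\big\},$$

where $s_t$ is column $t$ of $S$. Throughout, $1\le\kappa\le k\le\min\{d,T\}$ and $R\ge T$.

Taking $L$ with orthonormal columns shows that $\mathcal K(k,k)$ consists of all safe matrices of rank at most $k$. It therefore contains every comparator of Bou Ammar et al. Conversely, rescaling such an $L$ meets their spectral constraints, which we read as constraints on $L^{\mathsf T}L$. A smaller $\kappa$ describes tasks that share more.

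### 3.1 Online Formulation

The learner knows $R$ and $T$. In round $j$, the adversary announces a task $t_j$ and its safe set. The learner plays $\alpha_j$ and then observes a loss $l_j$ of the form (1). The learner is *safe* if $\alpha_j\in C_{t_j}$ always holds, including on its first visit to a task. Its regret is

$$\mathfrak R_R(k,\kappa)=\sum_{j=1}^Rl_j(\alpha_j)-\inf_{W\in\mathcal K(k,\kappa)}\sum_{j=1}^Rl_j(w_{t_j}).$$

Let $\mathfrak R_R^\star(k,\kappa)$ be the smallest expected regret that a safe learner can guarantee over all safe sets and adversaries.

Our learners differ from that of Bou Ammar et al. in that they average over many factorizations. Their policies for different tasks need not form a matrix of rank $k$. Proposition 1 shows that keeping a single feasible factorization would rule out any rate below $\sqrt R$.

## 4. Online Learning Method

Each round has two steps. We first compute a proposal without reference to the safe sets, and then project it. The proposals are trained on quadratic surrogate losses $f_j$, defined in Sect. 4.2.

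### 4.1 Unconstrained Policy Proposal

Let $\nu$ be a prior over experts. In round $j$, expert $\omega$ proposes $v_j(\omega)\in2\mathbb B$. It also carries a score $J_j(\omega)$, with $J_0=0$. The mean proposal is

$$\bar z_j=\frac{\int v_j\,e^{-\eta J_{j-1}}\,d\nu}{\int e^{-\eta J_{j-1}}\,d\nu},\qquad\eta=\frac1{98}.\tag{2}$$

In the first two variants, an expert is a coefficient matrix $S$. It fits a basis by solving

$$V_j(S)=\min\Big\{\mu\|L\|_{\mathsf F}^2+\sum_{i\le j}f_i(Ls_{t_i})\ :\ \|Ls_t\|\le2\text{ for all }t\Big\}.\tag{3}$$

If $L_j(S)$ is the minimizer, the expert proposes $v_j(S)=L_{j-1}(S)s_{t_j}$. With the vectors $h_j$ of Sect. 4.2, put

$$x_j=s_{t_j}\otimes h_j,\qquad G_j=\mu I+\sum_{i\le j}x_ix_i^{\mathsf T}.$$

**Variant I: narrow basis.** The columns of $S\in\mathbb R^{k\times T}$ are independent and uniform on the ball of radius 2. The score is $J_j=V_j+49\log\det(G_j/\mu)$.

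**Variant II: wide basis.** Let $\mathcal E$ be the set of positive semidefinite $T\times T$ matrices with unit diagonal. Draw $\Sigma$ uniformly from $\mathcal E$ and put $S=(I+\Sigma)^{1/2}$, so that $\|s_t\|^2=2$. The score is $J_j=V_j+98j/\mu$.

The wide basis makes (3) convex in $\Sigma$, as in batch multi-task learning (Argyriou et al., 2008; Zhang & Yeung, 2010). We minimize over the basis but integrate over $\Sigma$. This keeps the weights log-concave and the regret independent of $d$.

**Variant III: polynomial potential.** Split the tasks into $\lceil T/d\rceil$ groups of size at most $d$, and treat each group separately. For a group of $T'$ tasks, an expert is $\theta=(L,S,\zeta)$ with $L\in\mathbb R^{d\times k}$, $S\in\mathbb R^{k\times T'}$ and $\zeta\in\mathbb R^{T'}$. Thus $\theta$ has $n\le3kd$ coordinates. Define

$$P(\theta)=\sum_{i=1}^n\theta_i^6,\qquad U(\theta)=\|L^{\mathsf T}L-I\|_{\mathsf F}^2+\sum_t(\|s_t\|^2+\zeta_t^2-1)^2,\qquad\Lambda=(20nR)^2.$$

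The prior has density proportional to $e^{-P-\Lambda U}$ on $\{U\le1\}$. On this set $\|L\|_{\rm op}^2\le2$ and $\|s_t\|^2\le2$, so the proposal $v_j=Ls_{t_j}$ lies in $2\mathbb B$. The score is $J_j=\sum_{i\le j}f_i(Ls_{t_i})$, summed over the rounds of the group.

These weights are not log-concave. However, $P$ has higher degree than $U$ and $J_j$, which will let us compute (2) by a recurrence.

### 4.2 Constrained Policy Solution

We use the constraint reduction of Cutkosky & Orabona (2018), in the form given by Cutkosky (2020). Mhammedi et al. (2019) and Yang et al. (2024) applied such reductions to curved losses.

Let $z_j\in2\mathbb B$ be the computed value of $\bar z_j$. Play its Euclidean projection $\alpha_j$ onto $C_{t_j}$, and put $g_j=\nabla l_j(\alpha_j)$. If $g_j^{\mathsf T}(z_j-\alpha_j)\ge0$, set $\tilde g_j=g_j$. Otherwise, let $\tilde g_j$ be the component of $g_j$ orthogonal to $z_j-\alpha_j$. Define

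$$h_j=\tilde g_j/4,\qquad f_j(v)=\big(3+h_j^{\mathsf T}(v-z_j)\big)^2.\tag{4}$$

By (1), $\|g_j\|\le4$, so $\|h_j\|\le1$. On $2\mathbb B$, the function $f_j$ is therefore at most 49 and is 14-Lipschitz.

> **Algorithm 1: Safe Lifelong Aggregation**
>
> For $j=1,\dots,R$:
> 1. Receive $t_j$ and $C_{t_j}$.
> 2. Compute $z_j\in2\mathbb B$ from (2).
> 3. Play the projection $\alpha_j$ of $z_j$ onto $C_{t_j}$.
> 4. Observe $l_j$, form $f_j$ by (4), and update the scores.

Step 3 makes every variant safe.

## 5. Theoretical Guarantees

All implied constants below are universal. Write

$$\psi(N,x)=N\log(1+x/N),\qquad H=\min\big\{\sqrt{TR},\ (\kappa T^2R)^{1/3}\big\}.$$

We will use that $\min\{N,x\}\log2\le\psi(N,x)\le x$ and that $T\le H\le R$.

**Theorem 1 (Minimax Regret).** *For all $1\le\kappa\le k\le\min\{d,T\}$ and $R\ge T$,*

$$\mathfrak R_R^\star(k,\kappa)=\Theta\Big(\psi\big(kd,\sqrt{\kappa R}\big)+\psi(kT,H)\Big).$$

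*One deterministic safe learner attains the upper bound for all $k$ and $\kappa$ simultaneously. The lower bound holds when every safe set is $C_+=\{\alpha\ge0:\|\alpha\|\le1\}$, even for learners that ignore safety.*

The first term is the cost of learning the basis, and the second is the cost of learning the coefficients. The set $C_+$ has the form of Sect. 2.1, with $A_t=-I$, $b_t=0$ and $c_{\max}=1$.

For $\kappa=k$, we have $H/(kT)=\min\{v^{1/2},v^{1/3}\}$ with $v=R/(k^2T)$. This gives the formula in the abstract.

In the next two theorems, running times count a gradient evaluation or a projection onto $C_t$ as one operation.

**Theorem 2 (Dimension-Free Regret in Polynomial Time).** *There is a randomized safe learner with running time $\mathrm{poly}(d,T,R)$ such that, for all $k$ and $\kappa$,*

$$\mathbb E\,\mathfrak R_R(k,\kappa)=O\big(\sqrt{\kappa R}+H\big)=O\big(\sqrt{\kappa R}+T^2\big).$$

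By Theorem 1, the first bound is minimax optimal when $\kappa R\le k^3T$, and also when $T^4\le\kappa R\le k^2d^2$.

**Theorem 3 (Logarithmic Regret without a Net).** *Given $k$, there is a deterministic safe learner with running time $2^{O(kd)}\mathrm{poly}(R)$ and*

$$\mathfrak R_R(k,k)=O\big(k(d+T)\log(2dR)\big).$$

*There is also one with running time $\mathrm{poly}(d,T,R)$ and regret $O(k(d+T)\log R+kd^2T)$. The degrees of both polynomials are universal.*

**Proposition 1 (One Factorization Is Not Enough).** *Let $d=T=2$, $k=1$ and $C_1=C_2=C_+$. Suppose a learner chooses $W_j\in\mathcal K(1,1)$ before seeing $t_j$, and then plays column $t_j$. Its worst-case expected regret is at least $\sqrt{R/32}$. If it is deterministic, its worst-case regret is at least $R/4$.*

This does not contradict the bound of Bou Ammar et al. for linearized losses, because $l_j(Ls_t)$ is not jointly convex in $(L,S)$.

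**Proof Roadmap:** We first reduce the true regret to the regret on the surrogates (Sect. 5.1), and bound the latter for each variant (Sect. 5.2). A lower bound for blocks of independent entries (Sect. 5.3) then lets us finish the proofs (Sect. 5.4). Appendix A proves the running times. Appendix B proves the other lemmas and Proposition 1.

### 5.1 Bounding the Regret by Surrogate Losses

For a matrix $W$ with safe columns, put $\widetilde{\mathfrak R}(W)=\sum_j\big(f_j(\bar z_j)-f_j(w_{t_j})\big)$.

**Lemma 1.** *Algorithm 1 satisfies*

$$\sum_j\big(l_j(\alpha_j)-l_j(w_{t_j})\big)\le\tfrac23\,\widetilde{\mathfrak R}(W)+10\sum_j\|z_j-\bar z_j\|.$$

The next two lemmas adapt the standard analyses of exponential weights and online ridge regression (Vovk, 2001; Hazan et al., 2007).

**Lemma 2.** *Suppose $f_j(v_j)\le J_j-J_{j-1}$ for all experts and rounds. Then, for every set $\mathcal A$ with $\nu(\mathcal A)>0$,*

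$$\sum_jf_j(\bar z_j)\le\mathbb E_\nu[J_R\mid\mathcal A]+98\log\frac1{\nu(\mathcal A)}.$$

**Lemma 3.** *For every $S$, the expert defined by (3) satisfies*

$$f_j(v_j)-(V_j-V_{j-1})\le49\log\frac{\det G_j}{\det G_{j-1}}\le\frac{49\|s_{t_j}\|^2}{\mu}.$$

The hypothesis of Lemma 2 therefore holds for Variants I and II. For Variant III it holds with equality.

### 5.2 Bounding the Surrogate Regret

**Lemma 4.** *Suppose $\kappa R\ge k^3T$. Variant I with $\mu=\min\{kd,\sqrt{\kappa R}\}/\kappa$ has $\widetilde{\mathfrak R}(W)=O\big(\psi(kd,\sqrt{\kappa R})+\psi(kT,H)\big)$ for all $W\in\mathcal K(k,\kappa)$.*

**Lemma 5.** *Let $\varepsilon=\frac12\min\{1,(\kappa R/T^4)^{1/3}\}$ and $D=\min\{T,\kappa/\varepsilon\}$. Variant II with $\mu=\sqrt{R/D}$ has $\widetilde{\mathfrak R}(W)=O(\sqrt{\kappa R}+H)$ for all $k$ and all $W\in\mathcal K(k,\kappa)$.*

**Lemma 6.** *Variant III has $\widetilde{\mathfrak R}(W)=O(k(d+T)\log(2dR))$ for all $W\in\mathcal K(k,k)$.*

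**Lemma 7.** *In Variant II, a point $z_j\in2\mathbb B$ with $\mathbb E\|z_j-\bar z_j\|=O(1/R)$ can be computed in time $\mathrm{poly}(d,T,R)$. In Variant III, error $O(1/R)$ can be achieved deterministically in time $2^{O(kd)}\mathrm{poly}(R)$.*

### 5.3 Bounding the Regret from Below

**Lemma 8.** *Let all safe sets be $C_+$. Fix $0<a\le1$ and a set of $N\le R$ matrix positions. Suppose every matrix supported on these positions, with entries in $[0,a]$, belongs to $\mathcal K(k,\kappa)$. Then every learner has worst-case expected regret at least*

$$\frac N{320}\log\Big(1+\frac{Ra^2}N\Big).$$

### 5.4 Completing the Proofs

**Tuning.** Run one copy of the learner for each integer pair $(k,\kappa)$, which makes at most $T^2$ copies. Average their policies with weights proportional to $\exp(-\frac18\cdot\text{cumulative loss})$. The average is safe because $C_t$ is convex.

By (6) below, $e^{-l_j/8}$ is concave on $\mathbb B$. The argument of Lemma 2 then bounds the added regret by $16\log T=O(T)$. The bounds of Theorems 1 and 2 absorb this term. Rounding $\kappa$ up changes them by at most a constant factor. We may therefore assume that $k$ and $\kappa$ are known.

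**Proof of Theorem 1, upper bound.** Take $z_j=\bar z_j$. If $\kappa R\ge k^3T$, apply Lemmas 1 and 4.

Otherwise $H\le kT$, so $\psi(kT,H)\ge H\log2$. In this case $\kappa R\le T^4$, which together with $\kappa\le T$ gives $\sqrt{\kappa R}\le H$. Lemmas 1 and 5 now give regret $O(H)=O(\psi(kT,H))$. ∎

**Proof of Theorem 1, lower bound.** We apply Lemma 8 twice.

*Coefficients.* Let $r=\min\{k,\lfloor H/T\rfloor\}$. Use the first $r$ rows of all columns, so that $N=rT\le H\le R$, and take $a^2=\min\{1/r,\kappa/r^2\}$.

Every column has norm at most $a\sqrt r\le1$. The basis $L=a\sqrt r\,[e_1,\dots,e_r,0,\dots,0]$ has $\|L\|_{\mathsf F}^2\le\kappa$. It represents each column with coefficients of norm at most 1, so Lemma 8 applies. Moreover,

$$\frac{Ra^2}N=\min\Big\{\frac{TR}{N^2},\frac{\kappa T^2R}{N^3}\Big\}\ge\frac HN.$$

Hence $\mathfrak R_R^\star\ge\psi(N,H)/320$. Either $N=kT$, or $H/2\le N\le H$ and so $\psi(N,H)\ge H/3$. In both cases $\mathfrak R_R^\star\ge\psi(kT,H)/960$.

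*Basis.* Let $x=\sqrt{\kappa R}\le R$. If $x<k$, then $\psi(kd,x)\le T\le\psi(kT,H)/\log2$, and the previous bound suffices.

Otherwise, let $r=\min\{d,\lfloor x/k\rfloor\}$. Use the first $r$ rows of the first $k$ columns, so that $N=rk\le x$, and take $a^2=\kappa/N$. Each column has squared norm at most $\kappa/k\le1$. Take the first $k$ columns as $L$ and put $S=[I\ 0]$. Then $\|L\|_{\mathsf F}^2\le\kappa$, so Lemma 8 applies.

Here $Ra^2/N=(x/N)^2\ge x/N$. The same two cases as above give $\mathfrak R_R^\star\ge\psi(kd,x)/960$. Averaging the two lower bounds finishes the proof. ∎

**Proof of Theorem 2.** Lemmas 1 and 5 hold on every sample path, and the error term in Lemma 1 does not depend on $W$. By Lemma 7, that term has expectation $O(1)$. Finally,

$$H\le\big(\sqrt{\kappa R}\big)^{2/3}\big(T^2\big)^{1/3}\le\sqrt{\kappa R}+T^2.\qquad∎$$

**Proof of Theorem 3.** The first claim follows from Lemmas 1, 6 and 7. For the second claim, use that same learner if $R\ge2^{kd}$. Its running time is then $\mathrm{poly}(R)$, and $\log(2dR)=O(\log R)$.

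If $R<2^{kd}$, use the single expert $S=I_T$ with $\mu=1$. Summing Lemma 3 over the rounds gives

$$\widetilde{\mathfrak R}(W)\le T+49dT\log(1+R)=O(kd^2T).$$

Problem (3) is solved to accuracy $1/R$ in polynomial time, as in Appendix A.1. ∎

## 6. Conclusion

The minimax regret of safe lifelong policy search is the cost of learning the basis plus the cost of learning the coefficients. We determined both up to constants, and attained the optimal leading terms in polynomial time.

Two limits remain. We do not know a polynomial-time learner that attains Theorem 1 at every intermediate horizon. Also, as in Bou Ammar et al. (2015), regret is measured in the likelihood loss of policy search, which is a surrogate for the expected control cost.

## Appendix A. Computing the Updates

This appendix proves Lemma 7. We may round $h_j$ to a rational vector in $\mathbb B$ within distance $1/R$. This leaves $f_j(z_j)=9$ unchanged and changes $f_j(w)$ by $O(1/R)$ for $w\in\mathbb B$. It therefore adds only $O(1)$ to the bound in Lemma 1.

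### A.1 Updates for Variant II

Substituting $X=LS$ in (3) gives

$$V_j=\min_{X:\ \|Xe_t\|\le2\ \forall t}\Big\{\mu\operatorname{tr}\big(X(I+\Sigma)^{-1}X^{\mathsf T}\big)+\sum_{i\le j}f_i(Xe_{t_i})\Big\}.$$

The trace term is jointly convex in $(X,\Sigma)$, because it equals a supremum of affine functions:

$$\sup_Z\big\{2\operatorname{tr}(ZX^{\mathsf T})-\operatorname{tr}(Z(I+\Sigma)Z^{\mathsf T})\big\}.$$

Partial minimization shows that $V_j$ is convex in $\Sigma$. Taking $X=0$ gives $0\le V_j\le49R$.

We have $1\le\mu\le\sqrt R$, and the Hessian in $X$ has eigenvalues in $[2\mu/(T+1),\,2(\mu+R)]$. Projected gradient descent on the product of balls therefore finds the value and the minimizer to $b$ bits in time $\mathrm{poly}(d,T,R,b)$.

For $T=1$, the set $\mathcal E$ is a single point. For $T\ge2$, use the entries above the diagonal as coordinates. Then $\mathcal E$ lies between the balls of radii $1/\sqrt2$ and $T$ about the identity.

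The term $98j/\mu$ cancels in (2), so the weights are proportional to $e^{-\eta V_{j-1}}$. By Sect. 2.2, we can sample from them within total variation distance $1/R$ in polynomial time. Let $z_j$ be the average of the proposals of $R^2$ independent samples, each computed to accuracy $1/R$. Given the past, both the bias and the standard deviation of $z_j$ are $O(1/R)$. ∎

### A.2 Updates for Variant III

The following lemma is in the spirit of the holonomic gradient method (Nakayama et al., 2011; Hayakawa & Takemura, 2014), which computes normalizing constants through integration by parts. We need an explicit bound on the running time.

**Lemma 9.** *Let $Q$ be a rational polynomial of degree at most 4 in $n$ variables, whose coefficients have absolute sum at most $N$, where $N\ge1$. Let $p$ be a monomial of degree at most 2. Then $\int_{\mathbb R^n}p\,e^{-P-Q}$ can be computed to absolute error $2^{-b}$ in time $2^{O(n)}$ times a polynomial in $N$, $b$ and the input length.*

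*Proof.* For a polynomial $g$, define

$$c_m(g)=\frac{(-1)^m}{m!}\int g\,Q^me^{-P}.$$

With $x=\|\theta\|_\infty$, we have $2|Q|-P/2\le2N\max\{1,x\}^4-x^6/2\le32N^3$. Therefore

$$\sum_m2^m|c_m(p)|\le\int|p|\,e^{2|Q|-P}\le e^{32N^3}\int|p|\,e^{-P/2}\le3^ne^{32N^3}.$$

The desired integral thus equals $\sum_mc_m(p)$, and $O(N^3+n+b)$ terms suffice.

For $m\ge1$, the definition and integration by parts give, respectively,

$$m\,c_m(g)=-c_{m-1}(Qg),\qquad6\,c_m(\theta_i^5g)=c_m(\partial_ig)-c_{m-1}(g\,\partial_iQ).\tag{5}$$

We store $c_m$ on all monomials of degree at most $4n+4$. There are $\binom{5n+4}{n}=2^{O(n)}$ of them. Given the table for $m-1$, the first identity yields all entries of degree at most $4n$.

Every remaining monomial has some exponent at least 5, so it equals $\theta_i^5g$ with $\deg g\le4n-1$. The second identity yields its entry, because $\deg\partial_ig\le4n$ and $\deg(g\,\partial_iQ)\le4n+2$.

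The entries for $m=0$ are products of the integrals $\int x^ae^{-x^6}dx$. These vanish for odd $a$ and equal $\frac13\Gamma(\frac{a+1}6)$ for even $a$. They can be computed in time polynomial in $n$ and the number of bits.

Each pass of (5) multiplies the largest entry, and the largest inherited error, by at most $(n+1)N$. Polynomially many bits therefore suffice throughout. ∎

To apply the lemma, put $Q=\Lambda U+\eta J_{j-1}$. This is a quartic whose coefficients have absolute sum $\mathrm{poly}(n,R)$. It remains to remove the restriction $U\le1$ from (2).

On that set $\eta J_{j-1}\le R/2$, so (7) below gives

$$Z:=\int_{U\le1}e^{-P-Q}\ge(2/\Lambda)^ne^{-65n-R/2}.$$

Everywhere, $J_{j-1}\ge0$ and $\|Ls_t\|\le\|\theta\|^2$. Hence

$$Z':=\int_{U>1}\big(1+\|Ls_t\|\big)e^{-P-Q}\le(n+1)2^ne^{-\Lambda}.$$

Our choice of $\Lambda$ satisfies $\log(n+1)+n\log\Lambda+65n+R/2\le\Lambda/2$. It follows that $Z\ge e^{-\Lambda/2}$ and $Z'/Z\le e^{-\Lambda/2}$.

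Extending both integrals in (2) to $\mathbb R^n$ changes their ratio by at most $2Z'/Z\le1/R$. Each coordinate of $Ls_t$ is a sum of $k$ quadratic monomials. Lemma 9 with $b=O(\Lambda)$ therefore computes the ratio to accuracy $1/R$. Projecting the result onto $2\mathbb B$ does not increase its distance from $\bar z_j$. ∎

## Appendix B. Proofs of the Regret Bounds

**Proof of Lemma 1.** Drop the round index, let $w$ be safe, and put $r=g^{\mathsf T}(\alpha-w)$. Let $q(v)=\sum_i\lambda_i(\phi_i^{\mathsf T}v)^2$. By Cauchy–Schwarz and $l(\alpha)\le4$,

$$(g^{\mathsf T}v)^2\le4\,l(\alpha)\,q(v)\le16\,q(v)=8\,v^{\mathsf T}(\nabla^2l)\,v.\tag{6}$$

Hence $l(\alpha)-l(w)=r-q(\alpha-w)\le r-r^2/24$.

Put $\tilde r=\tilde g^{\mathsf T}(z-w)$, so that $\tilde r\le12$. We claim that $r\le\tilde r$. This is immediate if $g^{\mathsf T}(z-\alpha)\ge0$.

Otherwise, let $u$ be the unit vector along $z-\alpha$. Then $g^{\mathsf T}u<0$, and $u^{\mathsf T}(\alpha-w)\ge0$ because $\alpha$ is the projection of $z$. Thus

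$$\tilde r=\tilde g^{\mathsf T}(\alpha-w)=r-(g^{\mathsf T}u)\,u^{\mathsf T}(\alpha-w)\ge r.$$

Since $x-x^2/24$ is increasing for $x\le12$,

$$l(\alpha)-l(w)\le\tilde r-\tilde r^2/24=\tfrac23\big(f(z)-f(w)\big).$$

Now use $f(z)\le f(\bar z)+14\|z-\bar z\|$ and sum over the rounds. ∎

**Proof of Lemma 2.** The function $e^{-x^2/98}$ is concave on $[-7,7]$, so $e^{-\eta f_j}$ is concave on $2\mathbb B$. Put $Z_j=\int e^{-\eta J_j}d\nu$. Jensen's inequality and the hypothesis give $e^{-\eta f_j(\bar z_j)}\ge Z_j/Z_{j-1}$.

Since $Z_0=1$, it follows that $\sum_jf_j(\bar z_j)\le-98\log Z_R$. A second use of Jensen's inequality gives $Z_R\ge\nu(\mathcal A)\exp(-\eta\,\mathbb E_\nu[J_R\mid\mathcal A])$. ∎

**Proof of Lemma 3.** Let $L$ be feasible in (3), and put $\delta=\operatorname{vec}(L-L_{j-1})$. The feasible set is convex. By first-order optimality of $L_{j-1}$, the objective of round $j-1$ at $L$ is at least $V_{j-1}+\delta^{\mathsf T}G_{j-1}\delta$.

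Put $\rho=3+h_j^{\mathsf T}(v_j-z_j)$. Then $f_j(v_j)=\rho^2\le49$ and $f_j(Ls_{t_j})=(\rho+x_j^{\mathsf T}\delta)^2$. Therefore

$$V_j\ge V_{j-1}+\min_\delta\big\{\rho^2+2\rho\,x_j^{\mathsf T}\delta+\delta^{\mathsf T}G_j\delta\big\}=V_{j-1}+\rho^2-\rho^2x_j^{\mathsf T}G_j^{-1}x_j.$$

The matrix determinant lemma finishes the proof:

$$x_j^{\mathsf T}G_j^{-1}x_j=1-\frac{\det G_{j-1}}{\det G_j}\le\log\frac{\det G_j}{\det G_{j-1}}=\log\big(1+x_j^{\mathsf T}G_{j-1}^{-1}x_j\big)\le\frac{\|s_{t_j}\|^2}\mu.\qquad∎$$

**Proof of Lemma 4.** Write $W=L_*S_*$ as in the definition of $\mathcal K(k,\kappa)$. Put $\gamma=R/(k^2T)\ge1$ and $M=I+\gamma L_*^{\mathsf T}L_*$. Let $\mathcal A$ be the set of $S$ for which every difference $\Delta_t=s_t-s_{*t}$ satisfies $\Delta_t^{\mathsf T}M\Delta_t\le1$.

On $\mathcal A$ we have $\|\Delta_t\|\le1$, so $\mathcal A$ lies in the support of the prior. We also have $\|L_*\Delta_t\|\le1$, so $L_*$ is feasible in (3). Comparing volumes and using the AM–GM inequality,

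$$\log\frac1{\nu(\mathcal A)}=kT\log2+\frac T2\log\det M\le kT\log2+\frac{kT}2\log\Big(1+\frac{\kappa R}{k^3T}\Big).$$

Since $R\ge k^2T\ge\kappa^2T$, we have $H=(\kappa T^2R)^{1/3}\ge kT$. The right side above is therefore $O(\psi(kT,H))$.

Given $\mathcal A$, each $\Delta_t$ has mean zero and covariance $M^{-1}/(k+2)$. Also $L_*M^{-1}L_*^{\mathsf T}\preceq I/\gamma$. Since $f_j$ is quadratic,

$$\mathbb E_\nu\big[f_j(L_*s_{t_j})\mid\mathcal A\big]\le f_j(w_{t_j})+\frac1{k\gamma}=f_j(w_{t_j})+\frac{kT}R.$$

Next, $\|x_j\|\le2$ gives $\log\det(G_R/\mu)\le kd\log(1+4R/(\mu kd))$. Lemma 2 now yields

$$\widetilde{\mathfrak R}(W)\le\mu\kappa+49kd\log\Big(1+\frac{4R}{\mu kd}\Big)+O\big(\psi(kT,H)\big).$$

With $x=\sqrt{\kappa R}/(kd)$, the first two terms equal

$$kd\min\{1,x\}+49kd\log\big(1+4\max\{x,x^2\}\big)=O\big(kd\log(1+x)\big).\qquad∎$$

**Proof of Lemma 5.** Write $W=L_*S_*$ as before. For each expert $S=(I+\Sigma)^{1/2}$, the basis $L=WS^{-1}$ is feasible and reproduces $W$. Hence

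$$J_R\le\sum_jf_j(w_{t_j})+\mu\|WS^{-1}\|_{\mathsf F}^2+98R/\mu.$$

We always have $\|WS^{-1}\|_{\mathsf F}^2\le T$. If $D=T$, Lemma 2 with $\mathcal A=\mathcal E$ gives $\widetilde{\mathfrak R}(W)\le99\sqrt{DR}$.

Otherwise $D=\kappa/\varepsilon$, and we use the shrinking argument of Blum & Kalai (1999). Raise the diagonal entries of $S_*^{\mathsf T}S_*$ to 1, which gives a matrix $\Sigma_*\in\mathcal E$. Let $\mathcal A=\varepsilon\Sigma_*+(1-\varepsilon)\mathcal E\subseteq\mathcal E$. Then

$$\log\frac1{\nu(\mathcal A)}=\binom T2\log\frac1{1-\varepsilon}\le\varepsilon T^2\le\sqrt{DR},$$

where the last step uses $\varepsilon^3\le\kappa R/T^4$.

On $\mathcal A$ we have $S^2\succeq\varepsilon S_*^{\mathsf T}S_*$. Thus $\|S_*S^{-1}\|_{\rm op}^2\le1/\varepsilon$, and so $\|WS^{-1}\|_{\mathsf F}^2\le D$. Lemma 2 gives $\widetilde{\mathfrak R}(W)\le197\sqrt{DR}$.

In both cases, substituting the value of $\varepsilon$ gives $\sqrt{DR}\le\sqrt2\max\{\sqrt{\kappa R},H\}$. ∎

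**Proof of Lemma 6.** Fix a group. Write its columns of $W$ as $L_*S_*$ with $L_*^{\mathsf T}L_*=I_k$. Then $\|s_{*t}\|\le1$, and we can set $\zeta_{*t}=(1-\|s_{*t}\|^2)^{1/2}$. The resulting point $\theta_*$ has $U(\theta_*)=0$ and all coordinates in $[-1,1]$.

Let $\mathcal A=\theta_*+[-1/\Lambda,1/\Lambda]^n$. Expanding the products shows that, on $\mathcal A$,

$$U\le9\|\theta-\theta_*\|^2\le\frac1\Lambda,\qquad P\le64n,\qquad\|Ls_t-w_t\|\le\frac{3\sqrt n}\Lambda\le\frac1{14R}.$$

Consequently,

$$\int_{U\le1}e^{-P-\Lambda U}\ge\int_{\mathcal A}e^{-P-\Lambda U}\ge(2/\Lambda)^ne^{-65n}.\tag{7}$$

Since $\int_{\mathbb R^n}e^{-P}\le2^n$, we obtain $\log(1/\nu(\mathcal A))\le n(\log\Lambda+65)$.

On $\mathcal A$, each surrogate loss exceeds that of $W$ by at most $1/R$. By Lemma 2, the group contributes at most $1+98n(\log\Lambda+65)=O(kd\log(2dR))$. There are at most $(d+T)/d$ groups. ∎

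**Proof of Lemma 8.** We use the van Trees inequality as Gaillard et al. (2019) do for a single task. Draw the $N$ entries of $W$ independently from the density $\frac4a\sin^2(2\pi x/a)$ on $[0,a/2]$. Its Fisher information is $16\pi^2/a^2$.

Give each position $(i,t)$ a block of $m=\lfloor R/N\rfloor$ rounds. In these rounds the task is $t$ and the loss is $(y-e_i^{\mathsf T}\alpha)^2$, where $y\in\{-1,1\}$ is drawn afresh with mean $W_{it}$. The remaining rounds have zero loss.

In such a round, the learner's expected excess loss over $W$ is $\mathbb E(e_i^{\mathsf T}\alpha_j-W_{it})^2$. Labels from other positions are independent of $W_{it}$. Each label from this position has Fisher information $1/(1-W_{it}^2)\le4/3$. The expected regret is therefore at least

$$N\sum_{s=0}^{m-1}\frac1{4s/3+16\pi^2/a^2}\ge\frac{3N}4\log\Big(1+\frac{ma^2}{12\pi^2}\Big)\ge\frac N{32\pi^2}\log\Big(1+\frac{Ra^2}N\Big).$$

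The last step uses $m\ge R/(2N)$ and the concavity of the logarithm. Finally, $32\pi^2<320$. ∎

**Proof of Proposition 1.** Give task $t$ the loss $\frac12\|\alpha-y^{(t)}\|^2$, where $y^{(1)}=(1,-1)=-y^{(2)}$. These losses have the form (1) and are at least $1/2$ on $C_+$.

The two columns of $W_j$ are nonnegative multiples of one vector. One of them therefore has a nonpositive inner product with its target, and so has loss at least 1.

Let $R_t$ be the number of rounds of task $t$. The comparator with $e_t$ in column $t$ and zero in the other column has total loss $R-R_t/2$. The better of these two comparators has loss $3R/4-|R_1-R_2|/4$.

Against a deterministic learner, the adversary always picks a task with loss at least 1. The regret is then at least $R/4$.

Against a randomized learner, the adversary picks tasks by fair coin flips. The learner's expected loss is at least $3R/4$. Khintchine's inequality gives $\mathbb E|R_1-R_2|\ge\sqrt{R/2}$, so the expected regret is at least $\sqrt{R/32}$. ∎
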